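# Nonsmooth Quasar-Convex Optimization: Sharp Oracle Complexity Beyond Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of minimizing an $\alpha$-Hölder continuous quasar-convex function grows with the dimension $n$. For $\alpha=1$, the subgradient method is deterministic and dimension-free. For every $\alpha<1$, we prove that the randomized oracle complexity at a fixed small accuracy is $n^{2-\alpha+o(1)}$. The upper bound uses only function values, whereas the lower bound holds even if each query reveals the entire germ of the function. When the quasar parameter is at most $\alpha$, the complexity at accuracy $\varepsilon$ is $n^{2-\alpha+o(1)}\varepsilon^{-2/\alpha}$, as long as this quantity is at most $n^2$. Deterministic methods need exponentially many queries. On the Hölder scale, these results answer a question of Lee and Valiant: derivatives improve the dimension exponent exactly when the objective is Lipschitz.

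## 1 Introduction

Let $\mathbb D_n\subset\mathbb R^n$ be the closed Euclidean ball of radius $2$ about the origin. We study the cost of solving

$$\min_{x\in\mathbb D_n} h(x) \tag{1}$$

under the following hypotheses.

**Assumption 1 (Basic assumptions).** For given $\alpha,\kappa\in(0,1]$:

**(a)** $h$ is $\kappa$-quasar-convex (Definition 2) with respect to a minimizer $\bar x$ with $\|\bar x\|\le1$;

**(b)** $|h(x)-h(y)|\le\|x-y\|^\alpha$ for all $x,y\in\mathbb D_n$.

Quasar-convexity arises in the learning of dynamical systems [5], and near-optimal first-order methods are known for smooth objectives [6]. Ahookhosh, de Brito, Kabgani, Lara and Yuan [1] developed a nonsmooth theory. Several of their central examples are Hölder but not Lipschitz, including powers $\operatorname{dist}(\cdot,C)^\alpha$ of the distance to a star-shaped set and a robust multi-task regression loss. Both have $\kappa\le\alpha$.

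The high-order proximal-point algorithm (HiPPA) of [1] applies to such functions, and its iteration bounds do not involve $n$; see [8] for an inexact version. Each exact iteration, however, solves a nonconvex subproblem globally. These bounds therefore leave open how much information about $h$ is needed to minimize it.

The closest earlier result is due to Lee and Valiant [11]. They minimize measurable star-convex functions using polynomially many values, and they give a non-Lipschitz example on which gradients mislead deterministic methods. They ask under which assumptions a gradient oracle is useful.

Zeroth-order methods for smooth quasar-convex functions appear in [3, 4]. For Lipschitz convex functions, near-optimal lower bounds with exact values were obtained in [9, 15]. At fixed accuracy that complexity is linear in $n$, and it becomes dimension-free once subgradients are available. We know of no earlier lower bound for (1) that is superlinear in $n$ at fixed accuracy.

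### 1.1 Contribution

**(i) (Sharp complexity)** For $\alpha<1$, a two-point method finds an $\varepsilon$-minimizer with $\mathcal O(n^{2-\alpha}(\kappa\varepsilon)^{-2/\alpha})$ function values. Conversely, every randomized method needs

$$n^{-o(1)}\min\{n^{2-\alpha}\varepsilon^{-2/\max\{\alpha,\kappa\}},\ n^2\}$$

queries (Theorem 16). The oracle is exact, and no restriction is placed on computation or precision.

**(ii) (The value of derivatives)** The lower bound holds for every local oracle. The optimal dimension exponent for such oracles thus tends to $1$ as $\alpha\uparrow1$, but equals $0$ at $\alpha=1$. The exponent $2-\alpha$ persists under strong quasar-convexity (Remark 18). In particular, HiPPA has no dimension-free implementation on this class from local information.

**(iii) (Necessity of randomization)** For $\alpha<1$, deterministic methods need at least $(3/2)^{n-1}$ local queries at fixed accuracy (Theorem 17).

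### 1.2 Organization

Section 2 fixes the model, and Section 3 proves the upper bound. Section 4 constructs a bounded random field, which Section 5 uses to prove the lower bound for function values. Section 6 treats local oracles and derives the main theorems. Section 7 concludes.

## 2 Preliminaries and notation

We write $h^*=h(\bar x)$ and $t_+=\max\{t,0\}$. The orthogonal projection onto a subspace $V$ is $P_V$.

**Definition 2 (Quasar-convexity).** The function $h$ is $\kappa$-quasar-convex with respect to its minimizer $\bar x$ if

$$h(\lambda\bar x+(1-\lambda)x)\le\kappa\lambda h^*+(1-\kappa\lambda)h(x)$$

for all $x$ and all $\lambda\in[0,1]$. For $\kappa=1$ it is called star-convex.

An equivalent condition is

$$h(\bar x+s(x-\bar x))-h^*\le s^\kappa\,(h(x)-h^*),\qquad s\in[0,1]. \tag{2}$$

Indeed, (2) implies the definition because $(1-\lambda)^\kappa\le1-\kappa\lambda$. Conversely, apply the definition $N$ times with $1-\lambda=s^{1/N}$ and let $N\to\infty$. Condition (2) is preserved when $\kappa$ is decreased, and when $h$ is replaced by $(h-\ell)_+$ with $\ell\ge h^*$.

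**Definition 3 (Oracle complexity; cf. [12]).** At $x\in\mathbb D_n$, the *value oracle* returns $h(x)$. The *local oracle* returns the germ of $h$ at $x$, which determines all derivatives and subdifferentials there. An algorithm chooses its queries and its output $\hat x$ measurably from earlier answers and a random seed.

Let $\mathcal N_{\rm val}$ and $\mathcal N_{\rm loc}$ be the least numbers of queries to these oracles that guarantee $h(\hat x)-h^*\le\varepsilon$ with probability at least $2/3$, for every $h$ satisfying Assumption 1. Let $\mathcal N_{\rm det}$ be the corresponding number for deterministic algorithms with the local oracle.

For a positive semidefinite kernel $K$, we denote the norm of its reproducing kernel Hilbert space by $\|\cdot\|_K$. For vector-valued functions, the squared norms of the coordinates are added.

**Fact 4 (Reproducing kernels [2]).**

**(a)** Let $\Psi$ take values in a Hilbert space. If $\lambda K(u,v)-\langle\Psi(u),\Psi(v)\rangle$ is positive semidefinite, then $\|\langle c,\Psi(\cdot)\rangle\|_K^2\le\lambda\|c\|^2$.

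**(b)** If $Z$ is a random field with covariance $K$, then $|\sum_i c_iw(u_i)|^2\le\|w\|_K^2\operatorname{Var}(\sum_ic_iZ(u_i))$.

**Fact 5 (Adaptive Gaussian measurements).** Suppose that linear functionals of a centered Gaussian family are measured successively, each chosen from earlier results and independent data. The conditional law given the record is the same as if those functionals had been fixed in advance. The nondegenerate normalized innovations are independent standard Gaussians.

In particular, after $T$ evaluations of a Gaussian field with covariance $K$, the observed values have an interpolant $w$ with $\|w\|_K^2\le2T$, except with probability $e^{-cT}$.

The last assertion holds because the least squared norm of an interpolant is the sum of the squared normalized innovations.

**Fact 6 (Concentration on the sphere [10]).** If $e$ is uniform on $\mathbb S^{n-1}$ and $\mathbb P(e\in S)\ge1/2$, then $\mathbb E\operatorname{dist}(e,S)^2\le C/n$ for an absolute constant $C$.

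## 3 A two-point method

We use the symmetric estimator and the concentration argument of Shamir [14]. As in [11], the derivative with respect to the smoothing radius must also be controlled. Here this is done by randomizing the radius.

**Algorithm 1.**

**Step 0.** Choose $\mu\in(0,1/2)$, $\lambda>0$ and $T\in\mathbb N$. Set $x^0=0$.

**Step 1.** For $t=0,\dots,T-1$, draw $\rho\in[\mu,2\mu]$ and $e\in\mathbb S^{n-1}$ uniformly and independently. Set

$$G^t=\frac n{2\rho}\big(h(x^t+\rho e)-h(x^t-\rho e)\big)e,$$

and let $x^{t+1}$ be the projection of $x^t-\lambda G^t$ onto the unit ball.

**Step 2.** Return one of $x^0,\dots,x^{T-1}$, chosen uniformly.

**Theorem 7 (Upper bound).** There is an absolute constant $C$ such that, for all $\alpha,\kappa,\varepsilon\in(0,1]$,

$$\mathcal N_{\rm val}\le Cn^{2-\alpha}\Big(\frac{24}{\kappa\varepsilon}\Big)^{2/\alpha}.$$

*Proof.* Let $h_\rho(x)$ be the average of $h$ over the ball of radius $\rho$ about $x$, and put $\bar h(x,\mu)=\int_1^2h_{s\mu}(x)\,ds$. This function is $C^1$ in $(x,\mu)$, and $\mathbb E[G^t\mid x^t]=\nabla_x\bar h(x^t,\mu)$.

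Averaging (2) gives

$$\bar h(\bar x+s(x-\bar x),s\mu)-h^*\le s^\kappa(\bar h(x,\mu)-h^*).$$

Differentiating at $s=1$ yields $\langle\nabla_x\bar h,x-\bar x\rangle+\mu\,\partial_\mu\bar h\ge\kappa(\bar h-h^*)$. Integration by parts shows that $\mu\,\partial_\mu\bar h=2h_{2\mu}-h_\mu-\bar h\le2\mu^\alpha$. Also $\bar h\ge h-2\mu^\alpha$. Hence

$$\langle\nabla_x\bar h(x,\mu),x-\bar x\rangle\ge\kappa(h(x)-h^*)-4\mu^\alpha. \tag{3}$$

The function $\phi(e)=h(x+\rho e)-h(x-\rho e)$ is odd, so $\{\phi\le0\}$ has probability at least $1/2$. Moreover, $\phi(e)_+\le2\rho^\alpha\operatorname{dist}(e,\{\phi\le0\})^\alpha$. Fact 6 and Jensen's inequality give $\mathbb E\phi^2\le C\rho^{2\alpha}n^{-\alpha}$. Therefore

$$\mathbb E\|G^t\|^2\le M^2:=Cn^{2-\alpha}\mu^{2\alpha-2}.$$

Take $\lambda=1/(M\sqrt T)$ and sum the inequalities

$$\|x^{t+1}-\bar x\|^2\le\|x^t-\bar x\|^2-2\lambda\langle G^t,x^t-\bar x\rangle+\lambda^2\|G^t\|^2.$$

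With (3), this gives $\kappa\,\mathbb E[h(\hat x)-h^*]\le4\mu^\alpha+M/\sqrt T$. For $\mu^\alpha=\kappa\varepsilon/24$ and $T=\lceil M^2/(16\mu^{2\alpha})\rceil$, the expected error is at most $\varepsilon/3$. Markov's inequality completes the proof. ∎

**Remark 8 (The Lipschitz case).** For $\alpha=1$, every Clarke subgradient $v$ at an interior point $x$ satisfies $\langle v,x-\bar x\rangle\ge\kappa(h(x)-h^*)$ [1, Theorem 31]. The same summation, with $v$ in place of $G^t$, gives $\mathcal N_{\rm det}\le\lceil(\kappa\varepsilon)^{-2}\rceil$.

## 4 A bounded random field: Construction and properties

Oscillation across the rays from $\bar x$ can play the role of noise, as noted in [11]. To match Theorem 7, we need oscillations of size about $n^{-\alpha/2}$ that an algorithm cannot remove.

A Gaussian field is unsuitable, since its supremum exceeds its typical value by a factor of order $\sqrt n$. Clipping it at a constant level would create noiseless regions. We therefore clip it around a second field of half the amplitude, which is clipped around a third, and so on. Reaching the $i$-th field reduces the variance by a factor $4^i$. Lemma 11 will show that $T$ queries reach it in only about $T/4^i$ places.

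Throughout Sections 4 and 5, fix $\beta\in(0,1)$ and $\eta>0$ with $5\eta<1-\beta$. Choose an integer $m\ge5/\eta$ and numbers $\beta<H'<H<1$ with $\beta/(2H')<\beta/2+\eta$. Constants $c,C>0$ may depend on these choices, and $n$ is large. Set

$$d=\lfloor n/2\rfloor,\quad b=\log n,\quad L=n^\eta,\quad\sigma=n^{-\beta/2-\eta},\quad I=\lceil\log_2n\rceil,\quad J=\Big\lceil\frac{\log_2n}{1-H}\Big\rceil.$$

### 4.1 Construction

Define kernels on $\mathbb R^d$ by $K_j(u,v)=k(2^j\|u-v\|)$, where

$$k(\rho)=c_0\int_0^\infty e^{-t^2\rho^2/2}\,\frac{t^{m-1}}{(1+t)^{m+2H}}\,dt,\qquad k(0)=1.$$

They are positive semidefinite, being mixtures of Gaussian kernels. Bounding the fraction by $t^{m-1}$ and by $t^{-1-2H}$, respectively, gives

$$0\le k(\rho)\le C\rho^{-m},\qquad1-k(\rho)\le C\rho^{2H}. \tag{4}$$

Let $Z_{ji}$ ($0\le j\le J$, $0\le i\le I$) and $Z_*$ be independent continuous centered Gaussian fields, with covariances $K_j$ and $K_0$, respectively. Put $X_{ji}=2^{-i}Z_{ji}$, and define downward in $i$

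$$N_{jI}=X_{jI},\qquad N_{ji}=\operatorname{median}\{N_{j,i+1}-b,\ X_{ji},\ N_{j,i+1}+b\}. \tag{5}$$

The field that we use is

$$\nu(u)=1+\sigma\Big(\sum_{j=0}^J2^{-j}N_{j0}(u)+\frac{Z_*(u)}n\Big),\qquad u\in\mathbb S^{d-1}.$$

**Lemma 9 (Regularity).** With probability $1-o(1)$, we have $1/2\le\nu\le3/2$ and $|\nu(u)-\nu(v)|\le\|u-v\|^\beta$ on $\mathbb S^{d-1}$.

*Proof.* Let $Z$ have covariance $K_0$. The ball of radius $2^J$ has $2^{-l}$-nets whose cardinalities have logarithm at most $Cn(l+b)$, for $l\ge0$. By (4) and a union bound, with probability at least $1-e^{-n}$ the following hold:

- all values on the coarsest net are at most $C\sqrt{nb}$ in modulus;
- for every $l$, all increments between points of the nets $l$ and $l+1$ at distance at most $4\cdot2^{-l}$ are at most $C2^{-lH}\sqrt{n(l+b)}$.

Summing along chains gives $|Z|\le C\sqrt{nb}$ and $|Z(u)-Z(v)|\le C\sqrt{nb}\,\|u-v\|^{H'}$ on that ball. After rescaling, this applies to all $\mathcal O(b^2)$ fields.

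By (5), $|N_{j0}|\le Ib+|X_{jI}|\le Cb^2$. Also, $N_{j0}$ is a $1$-Lipschitz function of $(X_{ji})_i$ in the maximum norm. Thus

$$|N_{j0}(u)-N_{j0}(v)|\le Cb^2\min\{1,\sqrt n\,(2^j\|u-v\|)^{H'}\}\le Cb^2n^{\beta/(2H')}(2^j\|u-v\|)^\beta.$$

Multiply by $\sigma2^{-j}$ and sum over $j$. The claim follows because $\sigma b^2n^{\beta/(2H')}\to0$ and the contribution of $Z_*/n$ is smaller. ∎

### 4.2 Interpolation and large values

Fix $\mathcal U\subset\mathbb S^{d-1}$ with at most $n^2$ points. For $S\subseteq\mathcal U$, let $\operatorname{cov}_j(S)$ be the least value of $\sum_aR_a^m$ over covers of $S$ by closed balls with centers in $\mathcal U$ and radii $2^{-j}R_a$, where $R_a\ge1$. This quantity is monotone and subadditive in $S$, and it is at most $|S|$.

**Lemma 10 (Multiscale interpolation).**

**(a)** Let $f:\mathcal U\to\mathbb R^n$ be $1$-Lipschitz with $\|f(u)\|\le1$. There is a decomposition $f=\sum_{j\ge0}w_j$ on $\mathcal U$ with the following property. For each $S\subseteq\mathcal U$, some function $w_j^S$ agrees with $w_j$ on $S$ and satisfies

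$$\|w_j^S\|_{K_l}^2\le Cb^mL^2\,4^{-j}\,4^{(j-l)H}\operatorname{cov}_j(S),\qquad0\le l\le j.$$

**(b)** Suppose that $u\in\mathcal U$ is at distance at least $\Delta\in(0,2]$ from the other points of $\mathcal U$. Given the values of $Z_*$ at those points, the variance of $Z_*(u)$ is at least $c(\Delta/L)^{2H}$.

*Proof.* We use a Johnson–Lindenstrauss projection to the fixed dimension $m$. Let $\Phi$ be a standard Gaussian $m\times d$ matrix. Call it *good* if

$$\|u-v\|/L\le\|\Phi(u-v)\|\le b\|u-v\|\qquad\text{for all }u,v\in\mathcal U.$$

This fails with probability at most $Cn^4(L^{-m}+e^{-b^2/4})\le1/2$.

Fix a smooth probability density $\varphi$ supported in the open unit ball of $\mathbb R^m$. Define

$$\Psi_j(u)(\Phi,z,z')=\varphi(2^j\Phi u-z)\,\varphi(2^{j-1}\Phi u-z'),$$

as an element of $L^2(\mathbb P(d\Phi)\,dz\,dz')$. Then $\langle\Psi_j(u),\Psi_j(v)\rangle=\mathbb E\,\zeta(2^j\Phi(u-v))$ for a fixed even, smooth, compactly supported function $\zeta$. By Fourier inversion, this equals

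$$\int_{\mathbb R^m}\hat\zeta(\xi)\,e^{-4^j\|\xi\|^2\|u-v\|^2/2}\,d\xi,\qquad|\hat\zeta(\xi)|\le C(1+\|\xi\|)^{-m-2}.$$

Put $\lambda=2^{j-l}$ and $t=\lambda\|\xi\|$. The mixing density in $t$ is at most

$$C\lambda^{-m}t^{m-1}(1+t/\lambda)^{-m-2}\le C\lambda^{2H}t^{m-1}(1+t)^{-m-2H}.$$

Hence $C\lambda^{2H}K_l-\langle\Psi_j,\Psi_j\rangle$ is positive semidefinite. For any coefficients $a_\Phi(z,z')$, Fact 4(a) now gives

$$\Big\|\mathbb E\Big[\iint a_\Phi\Psi_j(\cdot)\,dz\,dz'\ \Big|\ \Phi\text{ good}\Big]\Big\|_{K_l}^2\le C4^{(j-l)H}\sup_{\Phi\text{ good}}\|a_\Phi\|_{L^2}^2. \tag{6}$$

Let $\Omega_j(S)$ consist of the pairs $(z,z')$ such that $\|2^j\Phi u-z\|<1$ and $\|2^{j-1}\Phi u-z'\|<1$ for some $u\in S$. On this set, $\|z'-z/2\|<3/2$. For good $\Phi$, the points of $\mathcal U$ in a covering ball of radius $2^{-j}R$ confine $z$ to a ball of radius $bR+1$. Therefore

$$\operatorname{vol}\Omega_j(S)\le Cb^m\operatorname{cov}_j(S). \tag{7}$$

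**(a):** Order $\mathcal U$. For $j\ge0$, let $f_j(z)$ be the value of $f$ at the first $u$ with $\|2^j\Phi u-z\|<1$, or zero if there is none. Put $f_{-1}=0$. Let $w_j^S$ be the function in (6) with

$$a_\Phi(z,z')=(f_j(z)-f_{j-1}(z'))\,\mathbf 1_{\Omega_j(S)}(z,z'),$$

and set $w_j=w_j^{\mathcal U}$. Clearly $w_j^S=w_j$ on $S$.

If $\Phi$ is good, $u\in\mathcal U$ and $\|2^j\Phi u-z\|<1$, then $\|f_j(z)-f(u)\|\le2L2^{-j}$. The partial sums of $\sum_jw_j(u)$ telescope to averages of such values $f_j(z)$, so they converge to $f(u)$. The same estimate gives $\|a_\Phi(z,z')\|\le6L2^{-j}$. Now apply (6) and (7).

**(b):** Let $j$ be least with $2^j\Delta\ge2L$, and take $a_\Phi=\mathbf 1_{\Omega_j(\{u\})}$. The function in (6) equals $1$ at $u$ and $0$ at the other points of $\mathcal U$. Its squared $K_0$-norm is at most $C(L/\Delta)^{2H}$. Apply Fact 4(b) to the error of the best linear predictor of $Z_*(u)$. ∎

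The next lemma is a finite form of the classical comparison between capacity and Hausdorff content.

**Lemma 11 (Large values occupy few places).** For $j\le J$, $\tau>0$ and real-valued $w$,

$$\operatorname{cov}_j\{u\in\mathcal U:|w(u)|>\tau\}\le Cb\,\|w\|_{K_j}^2/\tau^2.$$

*Proof.* It suffices to treat $S=\{u\in\mathcal U:w(u)>\tau\}$. Go through $S$ in order, and keep $u$ if the sum of $K_j(u,v)$ over the points $v$ already kept is less than $1$. The resulting set $S'$ satisfies $\sum_{u,v\in S'}K_j(u,v)\le3|S'|$. By Fact 4(b), $\tau^2|S'|^2\le3|S'|\,\|w\|_{K_j}^2$.

Every $u\in S$ satisfies $\sum_{v\in S'}K_j(u,v)\ge1$. Split this sum into $j+2\le Cb$ dyadic ranges of distance. By (4), for some $R_u\ge1$ the closed ball of radius $2^{-j}R_u$ about $u$ contains at least $cR_u^m/b$ points of $S'$.

The Vitali lemma selects disjoint balls among these whose triples cover $S$. Hence $\operatorname{cov}_j(S)\le Cb|S'|$. ∎

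## 5 The lower bound for function values

**Theorem 12 (Exact function values).** Let $q\in[\beta,1]$ and $r\in(0,1]$, and let $n$ be large in terms of $\beta,\eta$. Consider a randomized algorithm making

$$T\le n^{-5\eta}\min\{n^{2-\beta}r^{-2},\ n^2\}$$

value queries. There is a function $h$ on $\mathbb D_n$ such that:

**(a)** $h$ is $q$-quasar-convex with respect to a point of norm at most $3/4$, and $h^*=0$;

**(b)** $|h(x)-h(y)|\le70\|x-y\|^\beta$;

**(c)** the output satisfies $h(\hat x)\ge0.03\,q\,r^q$ with probability at least $1/2$.

We construct a random $h$ for which (a), (b) and the inequality in (c) hold with probability $1-o(1)$, uniformly over deterministic algorithms. Averaging over the seed then proves the theorem. By adding queries, we may assume that $T\ge n$.

### 5.1 The hard instance

Let $\theta\in\mathbb R^n$ be spherically symmetric with $n\|\theta\|^2\sim\chi^2_{n-d}$. Put $A=n^{-1/2}GP_{\theta^\perp}$, where $G$ is a standard Gaussian $d\times n$ matrix. The vector $\theta$, the matrix $G$ and the fields are independent.

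The right singular vectors of $A$ and $\theta/\|\theta\|$ form a uniform orthonormal frame, independent of the remaining singular data and of $\|\theta\|$. Consequently,

$$\text{given }A,\qquad\theta\sim N(0,P_W/n),\qquad W=\ker A. \tag{8}$$

Define $F(x)=\|Ax\|\,\nu(Ax/\|Ax\|)$, with $F=0$ on $W$, and

$$g(x)=r\big(\|x\|^2-2\langle\theta,x\rangle+1\big)+F(x),\qquad h=\big(g_+^q-(0.51r)^q\big)_+.$$

The factor $\nu$ is constant along every ray from $\theta$, because $A\theta=0$. Yet, given $A$, it is independent of $\theta$. A hidden linear map is also used in [13], for convex functions observed with independent noise.

**Lemma 13 (Admissibility).** With probability $1-o(1)$, assertions (a) and (b) hold, and $h(x)\ge0.03\,q\,r^q$ whenever $\|x-\theta\|^2\ge1/20$.

*Proof.* With probability $1-o(1)$, the conclusion of Lemma 9 holds, $\|A\|\le2$, and $\|\theta\|^2\in[0.49,0.51]$. Then

$$g(x)=g^*+r\|x-\theta\|^2+F(x-\theta),\qquad g^*=r(1-\|\theta\|^2)\in[0.49r,0.51r].$$

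Since $F$ is nonnegative and positively homogeneous, $g$ is star-convex with respect to $\theta$. Differentiation shows that $t\mapsto(t^q-(g^*)^q)/(t-g^*)^q$ is nondecreasing for $t>g^*$. Hence $g^q$ satisfies (2) with exponent $q$, and so does $h$. This proves (a).

If $\|x-\theta\|^2\ge1/20$, then $g(x)\ge0.54r$, which gives the last claim.

For (b), let $Q=g-F$, which is nonnegative and $6$-Lipschitz. Suppose that $0<\rho=\|Ax\|\le\|Ay\|$, and let $u,v$ be the directions of $Ax,Ay$. Then $\|u-v\|\le4\|x-y\|/\rho$ and $\rho\le4$. By concavity of $t^q$,

$$\big|g(x)^q-(Q(x)+\rho\nu(v))^q\big|\le2\rho^q|\nu(u)-\nu(v)|\le32\|x-y\|^\beta,$$

$$\big|(Q(x)+\rho\nu(v))^q-g(y)^q\big|\le(9\|x-y\|)^q\le36\|x-y\|^\beta.$$

The case $\rho=0$ follows by continuity. ∎

From now on the algorithm is deterministic and receives $g(x_t)$, which determines $h(x_t)$. Write $u_t=Ax_t/\|Ax_t\|$ when $Ax_t\ne0$, and let $\mathcal U$ be the set of these points. By Fact 5, with probability $1-o(1)$,

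$$\text{each Gaussian field agrees on }\mathcal U\text{ with a function of squared kernel norm at most }2T. \tag{9}$$

Together with (4), (5), Fact 4(b) and Lemma 9, this shows that with probability $1-o(1)$,

$$\|A\|\le2,\qquad|\nu(u_t)|\le2,\qquad|\nu(u_t)-\nu(u_s)|\le n^C\|u_t-u_s\|^H\quad\text{for all }s,t. \tag{10}$$

### 5.2 Few directions near the kernel are found

An algorithm could cancel $F$ by moving along $W$. The next lemma confines such moves to a small subspace. Put $E_{st}=\operatorname{span}\{x_s,x_t\}$.

**Lemma 14 (Exceptional subspace).** There is an absolute constant $\Lambda$ such that, with probability $1-o(1)$, some subspace $V$ with $\dim V\le n/4$ satisfies

$$\operatorname{dist}(z,V)\le\Lambda\|Az\|\qquad\text{for all }z\in E_{st} \tag{11}$$

and all $s\le t\le T$.

*Proof.* Condition on $\theta$ and on all fields except $Z_*$. An answer is then equivalent to $F(x_t)$.

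Start with $V=\mathbb R\theta$. After $x_t$ is chosen, and before it is answered, examine $s=1,\dots,t$ in turn. If (11) fails for $E_{st}$, replace $V$ by $V+E_{st}$ and call this a *repair*. Enlarging $V$ preserves (11) for earlier pairs. It suffices to show that, with probability $1-o(1)$, fewer than $n'=\lfloor n/10\rfloor$ repairs occur.

*Step 1: a repair is unlikely without information.* Fix $V\ni\theta$, the restriction $A|_V$, and a subspace $E$ of dimension at most two. Suppose that $A|_{V^\perp}$ has independent $N(0,1/n)$ entries.

Choose a basis of $E$ consisting of a basis of $E\cap V$ and of vectors $z_i$ with orthonormal projections on $V^\perp$. If (11) fails on $E$, then some $Az_i$ lies within $\sqrt2/\Lambda$ of the span of the image of the other basis vector (of $\{0\}$ if there is none). The vector $Az_i$ is independent of that image and is Gaussian with covariance $I_d/n$. The probability of failure is therefore at most

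$$2\,\mathbb P(\chi^2_{d-1}\le2n/\Lambda^2)\le e^{-n}$$

for a large absolute constant $\Lambda$.

*Step 2: each answer can be predicted.* Assume (10). Let $s=s(t)<t$ index the earlier point $u_s$ nearest to $u_t$, and put $\Delta=\|u_t-u_s\|$ and $\rho=\|Ax_t\|$. After the repairs at time $t$, define

$$\|z\|_V=\big(\|AP_Vz\|^2+\operatorname{dist}(z,V)^2\big)^{1/2}.$$

This seminorm depends on $A$ only through $A|_V$. By (10) and (11), it is comparable to $\|Az\|$ on $E_{st}$, with absolute constants.

Let $\lambda$ be the least minimizer of $\|x_t-\lambda x_s\|_V$ over $\lambda\ge0$. Set $a_0=\|x_t\|_V$ and $a_1=\|x_t-\lambda x_s\|_V$. The distance from $u_t$ to the ray through $u_s$ lies in $[\Delta/2,\Delta]$. Hence $a_0\asymp\rho$ and $a_1\asymp\rho\Delta$. It follows that

$$|F(x_t)-\lambda F(x_s)|\le\rho|\nu(u_t)-\nu(u_s)|+2\|A(x_t-\lambda x_s)\|\le R_t:=n^{C_1}a_0^{1-H}a_1^H \tag{12}$$

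for a constant $C_1$. If $u_t$ is undefined, or no earlier $u_s$ is defined, record $s(t)=\varnothing$ and use $\lambda=0$, $a_1=a_0$ and $\Delta=1$. Then $|F(x_t)|\le R_t$.

If $R_t=0$, the answer is determined by this prediction. If $R_t>0$, then given $A$ and the past, the answer is Gaussian. By Lemma 10(b), its standard deviation is at least $c\rho\sigma n^{-1}(\Delta/L)^H\ge n^{-C}R_t$. On the interval (12), its density is thus at most $n^C$ times the uniform density.

*Step 3: comparison with a simulated run.* Stop at the $n'$-th repair. A *pattern* lists the repaired pairs and the indices $s(t)$ up to that moment. There are at most $T^{2n'}(T+1)^T\le n^{CT}$ patterns.

For a fixed pattern, simulate a run as follows. Enlarge $V$ at the prescribed pairs, whether or not this is needed. Draw each answer uniformly from the interval (12), computed from the earlier simulated answers.

This run uses $A$ only through its restriction to the current $V$. Hence $A|_{V^\perp}$ remains a fresh Gaussian matrix. By Step 1, all $n'$ prescribed repairs are needed with probability at most $e^{-nn'}$.

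Consider the set of matrices and transcripts that follow the pattern and satisfy (10) up to the stopping time. On this set, Step 2 shows that the true law is at most $n^{CT}$ times the simulated law. Summing over patterns, the probability that (10) holds and $n'$ repairs occur is at most $n^{CT}e^{-nn'}$. This is $o(1)$, since $T\le n^{2-5\eta}$. ∎

### 5.3 The minimizer remains hidden

*Proof of Theorem 12.* By Lemma 13, it remains to show that $\|\hat x-\theta\|^2\ge1/20$ with probability $1-o(1)$.

*Step 1: an auxiliary run.* Let $\tilde Z_{ji}$ be independent copies of the fields $Z_{ji}$, and put $Y_{ji}=Z_{ji}+\tilde Z_{ji}$. Let $\iota_j(u)$ be the least $\iota\in\{0,\dots,I\}$ such that

$$|Y_{ji}(u)|\le2^ib/4\qquad\text{for all }i\ge\iota,$$

and let $\iota_j(u)=I$ if there is none. In the *auxiliary run*, the answer at $x_t$ is computed by starting recursion (5) at $\iota=\iota_j(u_t)$, with $N_{j\iota}=X_{j\iota}$.

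The queries of the true run are independent of the copies. So with probability $1-o(1)$, all $|\tilde Z_{ji}(u_t)|$ are at most $b/4$, and (9) also holds for the copies.

On this event, if $\iota_j(u_t)<I$, then $|X_{ji}(u_t)|\le b/2$ for all $i\ge\iota_j(u_t)$. No clipping occurs at these indices. By induction on $t$, the two runs coincide.

*Step 2: the auxiliary run uses only linear measurements.* Condition on $A$. At a query with $Ax_t\ne0$, reveal successively:

**(M1)** $Y_{ji}(u_t)$, for all $j,i$;

**(M2)** $X_{ji}(u_t)-X_{j0}(u_t)$, for all $j$ and all $i\le\iota_j(u_t)$;

**(M3)** $-2r\langle\theta,x_t\rangle/\|Ax_t\|+\sigma\big(\sum_j2^{-j}Z_{j0}(u_t)+Z_*(u_t)/n\big)$.

If $Ax_t=0$, reveal $\langle\theta,x_t\rangle$.

Recursion (5) commutes with adding a common constant to its inputs. Hence (M2) determines the auxiliary value of $N_{j0}-X_{j0}$, and (M3) then determines the answer.

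Each measurement is a linear functional of $\theta$ and the fields, chosen from earlier results. By (8) and Fact 5, the conditional law of $\theta$ given the record is Gaussian. Let $\Sigma$ be its covariance. We claim that, with probability $1-o(1)$,

$$\Sigma\text{ has at least }n/8\text{ eigenvalues that are at least }1/(2n). \tag{13}$$

*Step 3: perturbations that no measurement detects.* Work on the event where the runs coincide, (9) holds for all fields, and the conclusion of Lemma 14 holds. The measured functionals are now fixed, and the proof of (13) is deterministic. It is therefore harmless that $V$ depends on $\theta$.

Put $W_0=W\cap V^\perp$, so that $\dim W_0\ge n/4$. By (11), the formula

$$f(u_t)=\frac{P_{W_0}x_t}{\Lambda\|Ax_t\|}$$

defines a $1$-Lipschitz function on $\mathcal U$ with $\|f(u_t)\|\le1$. Decompose it as $f=\sum_jw_j$ by Lemma 10(a).

Let $S_{ji}=\{u\in\mathcal U:\iota_j(u)\ge i\}$. If $i\ge1$ and $u\in S_{ji}$, then $|Y_{ji'}(u)|>2^{i'}b/4$ for some $i'\ge i-1$. Lemma 11 and (9) give

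$$\operatorname{cov}_j(S_{ji})\le CbT\,4^{-i}. \tag{14}$$

This also holds for $S_{j0}=\mathcal U$.

For $v\in W_0$, let $\Xi v$ be the following family of functions, one for each field:

- for $Z_{ji}$, the function $(2\Lambda r/\sigma)\,2^{i+j}\langle v,w_j^{S_{ji}}\rangle$;
- for $\tilde Z_{ji}$, the negative of that function;
- for $Z_*$, the function $(2\Lambda r/\sigma)\,n\sum_{j>J}\langle v,w_j\rangle$.

Every measured functional vanishes when $\theta$ is replaced by $v$ and the fields are replaced by $\Xi v$. For (M1), the two terms cancel. For (M2), use $w_j^{S_{ji}}=w_j$ on $S_{ji}$. For (M3), use $f=\sum_jw_j$. Finally, $Ax_t=0$ implies $x_t\in V$, so that $\langle v,x_t\rangle=0$.

Measure $\Xi v$ in the direct sum of the kernel spaces. By Lemma 10(a) and (14), the Hilbert–Schmidt norm of $\Xi$ satisfies

$$\|\Xi\|_{\rm HS}^2\le\frac{Cr^2b^mL^2}{\sigma^2}\Big[\sum_{j\le J}\sum_{i\le I}4^{i+j}4^{-j}\,bT4^{-i}+n^2T\Big(\sum_{j>J}2^{-j(1-H)}\Big)^2\Big].$$

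The factors $4^i$ cancel, and the last sum is at most $C/n$. Hence

$$\|\Xi\|_{\rm HS}^2\le Cb^{m+3}n^{\beta+4\eta}r^2T\le n^2/8.$$

At most $n/8$ squared singular values of $\Xi$ exceed $n$. Thus $\|\Xi v\|^2\le n\|v\|^2$ on a subspace $W_1\subseteq W_0$ of dimension at least $n/8$.

Let $v\in W_1$ be a unit vector, and let $\mathcal L$ be any linear combination of the measured functionals. The functional $\langle\theta,v\rangle-\mathcal L$ equals $1$ at $(v,\Xi v)$. By (8), this pair has squared kernel norm $n+\|\Xi v\|^2\le2n$. Fact 4(b) shows that the functional has variance at least $1/(2n)$. Minimizing over $\mathcal L$ gives $\langle\Sigma v,v\rangle\ge1/(2n)$, which proves (13).

*Step 4: conclusion.* The auxiliary output and $\Sigma$ are functions of $A$ and the record. Whenever (13) holds, comparison of a noncentral with a central chi-square variable gives

$$\mathbb P\big(\|\hat x-\theta\|^2<1/20\mid A,\text{ record}\big)\le\mathbb P(\chi^2_{\lceil n/8\rceil}\le n/10)=o(1).$$

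The two runs coincide with probability $1-o(1)$, so the proof is complete. ∎

## 6 Local oracles and complexity analysis

### 6.1 Removing derivative information

We add one variable $y$ and replace $h$ by a comparable function that locally depends on $y$ alone. Gradients confined to one coordinate already occur in [11, Example 1.5], against a fixed deterministic method. The construction below retains a Hölder bound and also defeats randomized methods.

**Proposition 15 (Reduction to function values).** Let $0<\alpha<\beta\le1$, $q\in[\alpha,1]$ and $\eta\in(0,1]$. Let $h:\mathbb D_n\to[0,\infty)$ be $\beta$-Hölder with constant $M$ and $q$-quasar-convex with respect to $\bar x$, where $h(\bar x)=0$ and $\|\bar x\|\le3/4$.

There are functions $\tilde h$ on $\mathbb D_{n+1}$, indexed by $(\bar y,\omega)\in[0,\frac12)\times[0,1]$, with the following properties.

**(a)** $\tilde h/C_M$ satisfies Assumption 1 with parameters $(\alpha,q)$ and has minimum $0$. Here $C_M$ depends only on $M$.

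**(b)** $\tilde h(x,y)\ge h(x)^{1+\eta}/3$.

**(c)** Draw $(\bar y,\omega)$ uniformly. Almost surely, any local-oracle algorithm for $\tilde h$ can be simulated with one value of $h$ per query, until it queries a point $(x,y)$ with $h(x)=0$.

*Proof.* *A staircase.* Put $\vartheta=\alpha/\beta\in[\alpha,1)$. The Cantor function of the symmetric Cantor set with ratio $2^{-1/\vartheta}$ is $\vartheta$-Hölder. Divide each interval $[l,l+1]$, $l\in\mathbb Z$, into $p_l$ equal parts. On each part, place a rescaled copy of this function that agrees with the identity at the endpoints.

The result $\Gamma$ is nondecreasing and locally constant outside a closed null set $\mathcal C$. On $[l,l+1]$, the function $E(\tau)=\Gamma(\tau)-\tau$ has modulus at most $1/p_l$ and $\vartheta$-Hölder seminorm $\mathcal O(p_l^{\vartheta-1})$. Choosing the $p_l$ large, we obtain

$$|E(\tau)|\le e^{-|\tau|},\qquad|E(\tau)-E(\tau')|\le e^{-|\tau|}|\tau-\tau'|^\vartheta\quad\text{if }|\tau-\tau'|\le2. \tag{15}$$

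*A logarithm with a hidden pole.* Write $\bar y=\sum_la_l2^{-l}$ in binary, with partial sums $\bar y_l$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put

$$D(y)=y-\sum_la_l2^{-l}\chi\big(2^l(y-\bar y_l)/R\big).$$

The $l$-th cutoff differs from $1$ only if $|y-\bar y|>(R-1)2^{-l}$. Hence $|D(y)-(y-\bar y)|\le2|y-\bar y|/(R-1)$.

On each side of $\bar y$, define $\psi$ by $\psi'=(1+\eta/2)q/D$ and $\psi(\pm3)=0$. For $R$ large in terms of $\eta$, and $|y|\le2$ with $y\ne\bar y$,

$$q\le(y-\bar y)\psi'(y)\le(1+\eta)q,\qquad e^{\psi(y)}\le|y-\bar y|^\alpha. \tag{16}$$

Outside any neighborhood of $\bar y$, only finitely many terms of $D$ are nonzero. So the germ of $\psi$ at a given $y\ne\bar y$ is determined by the sign of $y-\bar y$ and finitely many digits of $\bar y$.

*Definition.* Let $\hat h=e^\omega h^{1+\eta}$. If $h(x)>0$ and $y\ne\bar y$, put $\tau=\log\hat h(x)-\psi(y)$ and

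$$\tilde h(x,y)=e^{\psi(y)+\Gamma(\tau)}=\hat h(x)e^{E(\tau)}.$$

Otherwise put $\tilde h(x,y)=\hat h(x)$. This defines $\tilde h$ on $\mathbb D_n\times[-2,2]$. Assertion (b) follows from $|E|\le1$.

**(a):** Contract $(x,y)$ toward $(\bar x,\bar y)$ by a factor $s\in(0,1)$. Then $\log\hat h$ decreases by at least $(1+\eta)q\log(1/s)$. By (16), $\psi$ decreases by an amount between $q\log(1/s)$ and $(1+\eta)q\log(1/s)$. Thus $\tau$ does not increase, and $\tilde h$ is multiplied by at most $s^q$. The cases $h=0$ and $y=\bar y$ are immediate. This proves (2), and $\|(\bar x,\bar y)\|<1$.

For the Hölder bound, first fix $y$ and let $p=\hat h(x)\le p'=\hat h(x')$. These numbers are bounded in terms of $M$. If $p>0$, then (15) gives

$$|\tilde h(x,y)-\tilde h(x',y)|\le C(p'-p)+Cp\Big(\frac{p'-p}p\Big)^\vartheta\le C_M\|x-x'\|^\alpha.$$

If $p=0$, the first term suffices.

Next fix $x$ with $h(x)>0$, and let $t=|y-\bar y|\ge|y'-\bar y|$. By (15) and (16),

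$$|\tilde h(x,y)-\hat h(x)|\le C\hat h(x)e^{-\tau}=Ce^{\psi(y)}\le Ct^\alpha,$$

and likewise at $y'$. This settles the case $|y-y'|\ge t/2$. Otherwise $|\tau-\tau'|\le4|y-y'|/t\le2$, and (15) yields

$$|\tilde h(x,y)-\tilde h(x,y')|\le Ct^\alpha(|y-y'|/t)^\vartheta\le C|y-y'|^\alpha.$$

The constants $C$ in these estimates are absolute.

**(c):** Call $(x,y)$ *regular* if $h(x)>0$, $y\ne\bar y$ and $\tau\notin\mathcal C$. Near such a point, $\tilde h$ is the constant $e^{\Gamma(\tau)}$ times $e^\psi$. Its germ can be computed from $h(x)$ and $(\bar y,\omega)$.

At a given regular point, this germ belongs to a countable family that does not depend on $(\bar y,\omega)$. Fix $h$ and the algorithm's seed. Then all queries up to and including the first irregular one lie in a countable set that does not depend on $(\bar y,\omega)$.

Each point of that set with $h(x)>0$ is regular for almost every $(\bar y,\omega)$, since $\mathcal C$ is null. This proves (c). ∎

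### 6.2 Complexity

**Theorem 16 (Randomized complexity).** For each $\alpha\in(0,1)$ there is $\varepsilon_0>0$ with the following property. For all $\kappa\in(0,1]$, $\delta>0$, $n\ge n_0(\alpha,\kappa,\delta)$ and $\varepsilon\in(0,\varepsilon_0]$,

$$n^{-\delta}\min\{n^{2-\alpha}\varepsilon^{-2/\max\{\alpha,\kappa\}},\ n^2\}\le\mathcal N_{\rm loc}\le\mathcal N_{\rm val}\le Cn^{2-\alpha}\Big(\frac{24}{\kappa\varepsilon}\Big)^{2/\alpha}.$$

In particular, both complexities equal $n^{2-\alpha+o(1)}$ for fixed $\kappa$ and $\varepsilon\le\varepsilon_0$.

*Proof.* Only the first inequality remains. By monotonicity in $\varepsilon$, we may assume that $\varepsilon\ge1/n$, since the minimum already equals $n^2$ at $\varepsilon=1/n$.

Take $\eta>0$ small, $\beta=\alpha+\eta$ and $q=\max\{\beta,\kappa\}$. Consider a local-oracle algorithm with accuracy $\varepsilon$ in dimension $n$. Proposition 15 converts it into a value algorithm in dimension $n-1$ with the same number of queries; the simulation stops if it finds a zero of $h$.

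On every function satisfying Theorem 12(a) and (b), this algorithm attains $h(\hat x)\le(3C_{70}\varepsilon)^{1/(1+\eta)}$ with probability at least $2/3$. Define $r$ by

$$0.03\,q\,r^q=2(3C_{70}\varepsilon)^{1/(1+\eta)}.$$

We have $r\le1$ whenever $\varepsilon\le\varepsilon_0:=(0.015\alpha)^2/(3C_{70})$. Theorem 12 then gives

$$\mathcal N_{\rm loc}\ge c\,n^{-5\eta}\min\{n^{2-\alpha-\eta}\varepsilon^{-2/(q(1+\eta))},\ n^2\}.$$

As $\eta\downarrow0$, we have $q(1+\eta)\to\max\{\alpha,\kappa\}$. Since $\varepsilon\ge1/n$, a sufficiently small $\eta$ yields the claim. ∎

Randomization cannot be removed from the upper bound. An analogous need for it is known for finding stationary points of Lipschitz functions [7].

**Theorem 17 (Deterministic complexity).** There are absolute constants $\varepsilon_1>0$ and $n_1$ such that $\mathcal N_{\rm det}\ge(3/2)^{n-1}$ for all $\alpha\in(0,1)$, $\kappa\in(0,1]$, $\varepsilon\le\varepsilon_1$ and $n\ge n_1$.

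*Proof.* Work in dimension $n+1$, with an algorithm making $T\le(3/2)^n$ queries. Apply the construction of Proposition 15, with $\beta=q=\eta=1$, to the constant function $1$. The countability argument gives a pair $(\bar y,\omega)$ for which all queries are regular.

Let $x_t\in\mathbb D_n$ be the distinct first components of the queries and of the output. Add a point if necessary so that there are at least two.

The $1/4$-neighborhood of a line covers a fraction at most $C\sqrt n\,3^{-n}$ of the ball of radius $3/4$. For large $n$, some $\bar x$ in that ball is therefore at distance at least $1/4$ from every line through two of the $x_t$.

Write $x_t-\bar x=\rho_te_t$ with $\|e_t\|=1$, so that $\rho_t\in[1/4,3]$. Computing the area of the triangle $\bar x,x_s,x_t$ in two ways gives

$$\rho_s\rho_t\|e_s-e_t\|\ge\|x_s-x_t\|/4.$$

Thus $e_t\mapsto1/\rho_t$ is Lipschitz with an absolute constant. Extend it to a function $\phi:\mathbb S^{n-1}\to[1/3,4]$ with the same constant, and put

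$$h(x)=\|x-\bar x\|\,\phi\Big(\frac{x-\bar x}{\|x-\bar x\|}\Big),\qquad h(\bar x)=0.$$

This function is star-convex, is Lipschitz with an absolute constant $M$, and satisfies $h(x_t)=1$. The associated $\tilde h$ gives the same answers as before, and its value at the output is at least $1/3$. Dividing all answers by $C_M$ throughout, we obtain the theorem with $\varepsilon_1=1/(4C_M)$. ∎

**Remark 18 (Strong quasar-convexity).** Let $f$ be one of the normalized star-convex instances above, with center $\bar z$, and put

$$f_\varepsilon(z)=\max\{f(z),\ \varepsilon\|z-\bar z\|^2/9\}.$$

For $\varepsilon\le1/3$, this function satisfies Assumption 1 with $\kappa=1$. Moreover,

$$f_\varepsilon(\lambda\bar z+(1-\lambda)z)\le(1-\lambda/2)f_\varepsilon(z)-\lambda\varepsilon\|z-\bar z\|^2/18,$$

so it is $(1/2,2\varepsilon/9)$-strongly quasar-convex in the sense of [1]. It agrees with $f$ near every point where $f>\varepsilon$. An algorithm cannot distinguish the two before it has found an $\varepsilon$-minimizer of $f$. Both lower bounds at fixed accuracy therefore hold for strongly quasar-convex functions.

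## 7 Conclusion

Quasar-convexity keeps Hölder continuous minimization tractable, but only for randomized methods and at the cost $n^{2-\alpha+o(1)}$. A two-point method attains this exponent, and no local information improves it.

Three points remain open: the factor $n^{o(1)}$, the exponent of $\varepsilon$ when $\kappa>\alpha$, and the range in which the upper bound exceeds $n^2$. The lower bounds concern the whole class and do not exclude faster methods for structured models such as the regression loss of [1].
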